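# Minimax Estimation of a Distribution Function from Rankings and Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating a continuous distribution function $F$ when at most $n$ sampled units can be measured and sets of total size at most $m$ can be ranked. All choices may be sequential. Any unit, measured or not, may be ranked repeatedly, with answers that are conditionally independent given the units. Suppose that two units at distance $t$ on the probability scale are ordered correctly with probability at least $(1+\mu(t))/2$, where $\mu$ is non-decreasing. We show that the minimax root mean squared Cramér–von Mises error, over all designs and estimators, equals

$$\frac1n+\int_0^1\frac{dt}{\sqrt{t\,(n+m\mu(t)^2)}}$$

up to universal constant factors. Ranking pairs suffices, and the estimator is unbiased even if $\mu$ is misspecified.

For $m=kn$ with $1\le k\le n$, a perfect ranker thus yields an effective sample size of order $kn$, whereas ranked set designs with one measurement per set yield at most order $\sqrt k\,n$. The latter order is also the optimum for bounded densities under Gaussian ranking errors of fixed variance that are redrawn at every ranking. For rankers satisfying a monotonicity condition we give a design that does not need $\mu$, at an additional error of order $\sqrt{\log n}/n$. We also construct finite-sample confidence bands whose coverage does not depend on the ranker being accurate.

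**Key words:** Adaptive design; confidence band; imperfect ranking; minimax risk; multilevel estimator; ranked set sampling; van Trees inequality.

## 1 Introduction

Ranked set sampling substitutes cheap comparisons for expensive measurements. In the scheme of McIntyre (1952) one draws $n$ disjoint sets of $k$ units, has each set ordered by some inexpensive device, and measures one unit of prescribed rank per set. In judgement post-stratification (MacEachern et al. 2004) that rank is random.

Inference on the population distribution function $F$ from such data is well developed. Stokes and Sager (1988) use stratification, Kvam and Samaniego (1994) and Huang (1997) use likelihood, and Chen (2001) uses a moment equation. Dümbgen and Zamanzade (2020) compare these three principles for unbalanced designs. They derive limit theorems, relative efficiencies and exact confidence regions under perfect ranking, and their simulations show how ranking errors bias the more efficient estimators.

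These results explain how to analyse a given ranked set sample. We ask how many measurements the same ranking effort is worth when it is used in the best possible way, and how the answer depends on the ranker. Work on costs (Nahhas et al. 2002) and on multistage schemes (Al-Saleh and Al-Omari 2002) addresses this within particular families of designs. Here we optimize over all designs.

**General setting.** There is an unlimited supply of independent, identically distributed units $(X_i,Y_i)$. The value $X_i$ has an unknown continuous distribution function $F$. The variable $Y_i$ collects unobserved features that may influence the ranker. Two actions are available.

- *Measuring* a unit reveals its value.
- *Ranking* a list of $k\ge2$ distinct units returns an ordering of them and costs effort $k$. Given all units and the past, the ordering is drawn from a fixed Markov kernel, the *ranker*, evaluated at the listed units.

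A *model* consists of the law of a unit and a ranker. A *design with budget $(n,m)$* is a sequential, possibly randomized strategy with at most $n$ measurements and total effort at most $m$. Units may be reused, also after measurement. Ranked set sampling has budget $(n,kn)$.

If a pair is ordered correctly with probability $p$, we call $2p-1$ the ranker's *advantage* on that pair. An *accuracy profile* is a non-decreasing function $\mu:(0,1]\to[0,1]$. The class $\mathcal M(\mu)$ consists of all models such that, almost surely, any two units submitted as a pair satisfy

$$\text{advantage}\ \ge\ \mu(t)\qquad\text{whenever } t=|F(X_i)-F(X_j)| \text{ has } \mu(t)>0. \tag{1}$$

Nothing is required where $\mu$ vanishes, and no transitivity is assumed.

**Example 1: Perfect ranking.** Here $\mu\equiv1$.

**Example 2: Gaussian errors.** At every ranking, the listed units are sorted by $X_i+\tau\varepsilon_i$ with new independent standard Gaussian errors (Thurstone 1927). If each unit is ranked only once, this is the model of Dell and Clutter (1972). Let $\mathcal G(\tau)$ be the class of these models in which $F$ has a density bounded by 2. Then (1) holds with $\mu(t)=\min\{1,t/(2\tau)\}/2$.

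**Example 3: Limited resolution.** The profile $\mu(t)=1_{[t>\delta]}$ allows arbitrary errors among units at distance at most $\delta$, including errors that recur whenever the ranking is repeated.

For a class $\mathcal M$ of models define

$$\mathcal R(n,m,\mathcal M):=\inf\ \sup_{\mathcal M}\Big(\mathbb E\int(\widehat F-F)^2\,dF\Big)^{1/2},$$

where the infimum is over all designs with budget $(n,m)$ and all estimators. For the empirical distribution function of $N$ independent measurements the expectation equals $1/(6N)$. We therefore call $\mathcal R^{-2}$ the *effective sample size*. Our main result, Theorem 3, says that $\mathcal R(n,m,\mathcal M(\mu))$ lies between two universal multiples of

$$\rho(n,m,\mu):=\frac1n+\int_0^1\frac{dt}{\sqrt{t\,(n+m\mu(t)^2)}}. \tag{2}$$

The upper bound combines two known ideas: searching with unreliable comparisons (Feige et al. 1994; Karp and Kleinberg 2007), and the telescoping sums and sample allocation of multilevel Monte Carlo (Heinrich 2001; Giles 2008). Giles et al. (2015) and Haji-Ali et al. (2021) apply the latter to distribution functions and probabilities. The three regimes in Corollary 4 mirror those of Giles's upper bound. Creutzig et al. (2009) prove lower bounds for multilevel quadrature in a different cost model.

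The closest statistical work known to us concerns other targets. Xu et al. (2020) combine labels and comparisons in regression. Wang et al. (2022) estimate functionals such as the median from repeated noisy readings of sampled units, without exact measurements, and obtain lower bounds for adaptive sampling from two-point arguments. To our knowledge, the trade-off between $n$ and $m$ for estimating $F$ has not been determined before, even in Examples 1 and 2. The main difficulty is the lower bound. Perturbing $F$ at a single scale can miss (2) by an unbounded factor. Lemma 12 overcomes this by showing that different scales compete for the ranking budget under every adaptive design.

Section 2 describes the design, the estimator and a confidence band. Section 3 contains the minimax results, and the proofs are in the appendix. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants are universal unless stated otherwise.

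## 2 A multilevel design and exact inference

Let $n\ge8$; for smaller $n$ we use the empirical distribution function of one measurement. Let $K=2^L$ be the largest power of two not exceeding $n/2$, and put $s_j:=K2^{-j}$. The design depends on tuning numbers $1\ge\mu_2\ge\mu_3\ge\dots\ge0$. The *design tuned to $\mu$* uses $\mu_j:=\mu(2^{-j-2})$.

**Anchors.** Measure $K-1$ units and keep them for comparisons. Their ordered values are $A_1<\dots<A_{K-1}$. Put $A_0:=-\infty$ and $A_K:=\infty$.

**Locating a unit.** A *search of depth $l$*, where $1\le l\le L-1$, assigns an anchor to a new unit. It starts at $z_1:=K/2$. In step $j=2,\dots,l$ the unit is compared

$$r_{jl}:=\big\lceil 4(l-j+1)/\mu_j^2\big\rceil$$

times with each of the two anchors numbered $z_{j-1}\pm s_{j+1}$, called the pivots.

- If a strict majority places it above the upper pivot, set $z_j:=z_{j-1}+s_j$.
- Failing that, if a strict majority places it below the lower pivot, set $z_j:=z_{j-1}-s_j$.
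- Otherwise set $z_j:=z_{j-1}$.

By induction, $z_j$ is a multiple of $s_j$ in $[s_j,K-s_j]$. The result is the proxy $X^{(l)}:=A_{z_l}$. The effort is $c_l:=4\sum_{j=2}^l r_{jl}$, with $c_1=0$ and with $c_l=\infty$ if $\mu_l=0$.

**Sample sizes.** Let $S_l:=\sum_{j=2}^l\sqrt{2^{-j}c_j}$. Let $D$ be the largest $l\in\{2,\dots,L-1\}$ with

$$4KS_l\sqrt{2^lc_l}\le m, \tag{3}$$

and let $D:=1$ if there is none. Put

$$N_l:=\Big\lfloor\frac{m}{4S_D\sqrt{2^lc_l}}\Big\rfloor\quad(2\le l\le D),\qquad N_{D+1}:=K. \tag{4}$$

**The estimator.** For $l=2,\dots,D+1$ draw a group of $N_l$ new units. For each unit $i$ of group $l$, obtain $X_{li}^{(l-1)}$ and $X_{li}^{(l)}$ by separate searches. In the last group, $X^{(D+1)}_{D+1,i}$ is instead the measured value. Define

$$\widehat F(x):=1_{[A_{K/2}\le x]}+\sum_{l=2}^{D+1}\frac1{N_l}\sum_{i=1}^{N_l}\Big(1_{[X_{li}^{(l)}\le x]}-1_{[X_{li}^{(l-1)}\le x]}\Big). \tag{5}$$

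Thus many units are located roughly and fewer are located precisely, while the last $K$ measurements remove the remaining bias. The function $\widehat F$ need not be monotone.

**Unknown accuracy.** The *self-tuning design* first tests the ranker on the anchors. Let $L'$ be the largest integer with $K2^{-L'}\ge18\log n$. If $m<n$ or $L'\le2$, set all tuning numbers to zero.

Otherwise, for $2\le j<L'$, the *test pairs of step $j$* are the pairs of anchors whose numbers are consecutive multiples of $s_{j+1}$. Compare each of them $\lceil(m/n)\log n\rceil$ times. Let $e_j$ be the smallest empirical advantage among the test pairs of steps $2,\dots,j$. The tuning numbers are

$$\widehat\mu_j:=\big(e_j-\sqrt{6n/m}\,\big)_+\quad(j<L'),\qquad \widehat\mu_j:=0\quad(j\ge L').$$

Let $\mathcal A$ be the $\sigma$-field generated by the anchors, including their unobserved features, and by the test results.

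**Lemma 1** (Basic properties). *Both designs respect the budget $(n,m)$. Under every model and conditionally on $\mathcal A$, the error $\widehat F(x)-F(x)$ is a sum of independent centred variables bounded by $2/K$, and its variance is at most $32/n$. In particular, $\widehat F$ is unbiased.*

**Confidence bands.** Given $\alpha\in(0,1)$, put $B:=\lceil4/\alpha\rceil$ and suppose $n\ge8(2B+1)$. Divide both budgets by $2B+1$ and round down. Run either design independently $2B+1$ times with these budgets, obtaining $\widehat F_0,\dots,\widehat F_{2B}$. With $K$ referring to a single run, let

$$\widehat\kappa:=\frac5K+\max_{1\le h\le B}\|\widehat F_{2h}-\widehat F_{2h-1}\|_\infty .$$

**Theorem 2** (Coverage). *Under every model, whether or not it satisfies (1),*

$$\mathbb P\big(F(x)\in[\widehat F_0(x)\pm\widehat\kappa]\ \text{ for all }x\big)\ \ge\ 1-\alpha .$$

## 3 Minimax considerations

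**The general formula.**

**Theorem 3** (Minimax risk). *There are universal constants $c,C>0$ such that for all integers $n\ge1$, $m\ge0$ and all accuracy profiles $\mu$,*

$$c\,\rho(n,m,\mu)\ \le\ \mathcal R(n,m,\mathcal M(\mu))\ \le\ C\,\rho(n,m,\mu).$$

*The design tuned to $\mu$ attains the upper bound.*

The rankers used for the lower bound satisfy (1) for every pair within every submitted set, whatever its size. Hence large sets offer no gain in order over pairs, even if accuracy is guaranteed not to deteriorate with the set size.

**Corollary 4** (The worth of a ranker).

*(a) The effective sample size for $\mathcal M(\mu)$ is of order $\min\{n^2,n+m\}$ for all budgets, with constants depending only on $\mu$, if and only if*

$$\int_0^1\frac{dt}{\sqrt t\,\mu(t)}<\infty .$$

*(b) Let $\mu(t)=\lambda t^\gamma$ with $0<\lambda\le1$ and $\gamma\ge0$, and let $k:=m/n\ge1$. With constants depending only on $\lambda$ and $\gamma$,*

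$$\mathcal R^{-2}\asymp n\min\{n,\operatorname{eff}(k)\},\qquad \operatorname{eff}(k):=\begin{cases}k&\text{if }\gamma<1/2,\\ k/\log^2(2k)&\text{if }\gamma=1/2,\\ k^{1/(2\gamma)}&\text{if }\gamma>1/2.\end{cases}$$

A ranker that passes the integral test is thus as good as a perfect one, up to a constant factor. In Example 3, formula (2) gives the effective sample size $\min\{n^2,\,n+m,\,n/\delta\}$.

**Adaptation.** Call a model *monotone* if the probability that a unit with value $x$ is placed above a unit with value $x'$ depends on $(x,x')$ only and is non-decreasing in $x$. Examples 1 and 2 are monotone.

**Theorem 5** (Unknown accuracy). *For every profile $\mu$ and every monotone model in $\mathcal M(\mu)$, the self-tuning design satisfies*

$$\Big(\mathbb E\int(\widehat F-F)^2dF\Big)^{1/2}\ \lesssim\ \rho(n,m,\mu)+\frac{\sqrt{\log n}}{n}.$$

**Comparison with ranked set sampling.** For Gaussian errors the lower bound holds for the Gaussian ranker itself, with $\tau$ known.

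**Theorem 6** (Square-root law). *For $n\ge2$, $\tau>0$ and $0\le m\le\tau^2n^3$,*

$$\mathcal R(n,m,\mathcal G(\tau))^{-2}\ \asymp\ n+\min\{m,\sqrt{nm}/\tau\}.$$

A *ranked set design* successively ranks $n$ disjoint sets of new units, of total size at most $m$, and measures one unit in each. Set sizes and ranks may be unequal, randomized and dependent on earlier data.

**Theorem 7** (Ranked set designs). *Let $n\ge8$ and $n\le m\le n^3$. Under perfect ranking, every ranked set design and every estimator satisfy*

$$\sup_F\ \mathbb E\int(\widehat F-F)^2dF\ \gtrsim\ \frac1{\sqrt{nm}} .$$

For $m=kn$ with $1\le k\le n$, the orders of the effective sample sizes are as follows.

| Ranker | Designs | Effective sample size |
|---|---|---|
| perfect | all | $kn$ |
| perfect | ranked set designs | at most $\sqrt k\,n$ |
| Gaussian errors, $\tau$ fixed | all | $\sqrt k\,n$ |

In McIntyre's square design $k=n$, no choice of ranks or estimator gets beyond order $n^{3/2}$, although the same budget can deliver order $n^2$. Moreover, a noisy ranker who sees only pairs can match the order of perfect ranked set sampling.

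**The supremum norm.** Define $\mathcal R_\infty$ like $\mathcal R$, with $\|\widehat F-F\|_\infty^2$ in place of the integral.

**Theorem 8** (Uniform error and band width). *Let $\mu(t)=\lambda t^\gamma$ as in Corollary 4, with $\gamma\ne1/2$. Let $n\ge8$ and $k=m/n\ge1$. With constants depending only on $\lambda$ and $\gamma$,*

$$\mathcal R_\infty(n,m,\mathcal M(\mu))\asymp\begin{cases}(nk)^{-1/2}&\text{if }\gamma<1/2\text{ and }k\le n/\log^2n,\\[1mm] \Big(\dfrac{\log(2k)}{n\,k^{1/(2\gamma)}}\Big)^{1/2}&\text{if }\gamma>1/2\text{ and }k^{1/(2\gamma)}\le n/\log n.\end{cases}$$

*In these cases the band of Theorem 2, tuned to $\mu$, has $\mathbb E\widehat\kappa$ at most of the same order, with a constant depending also on $\alpha$. The statements for $\gamma=1$ hold for $\mathcal G(\tau)$ as well, with $\lambda=\min\{1,1/(2\tau)\}/2$ and constants depending on $\tau$.*

## 4 Conclusions and future research

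Formula (2) determines, up to constants, what a ranker of any accuracy profile contributes to the estimation of $F$. The gains require that units can be ranked again and that measurement does not destroy them. Our constants are large and have not been optimized, so we make no claim of superiority over ranked set sampling at small budgets. Exact constants, the supremum norm at $\gamma=1/2$, and unbounded ranking errors that persist across repetitions are not treated here.

## Appendix: Proofs

### A.1 Exact properties

**Proof of Lemma 1.** The design measures $2K-1\le n$ units. Since $c_l$ is increasing, (3) and (4) give

$$N_l\ge\lfloor2^{(D-l)/2}K\rfloor\quad(2\le l\le D),\qquad \sum_{l=2}^DN_lc_l\le\frac m4. \tag{6}$$

Groups $2,\dots,D$ therefore use effort at most $m/2$, and the last group uses $Kc_D\le m/4$. There are at most $2^{L'+1}\le n/(18\log n)$ test pairs. Each uses effort at most $4(m/n)\log n$, so the tests use at most $m/4$.

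Given $\mathcal A$, the summands in (5) are independent and bounded by $1/K$. The conditional law of a depth-$l$ proxy is the same in groups $l$ and $l+1$, and $X^{(1)}=A_{K/2}$. Hence the conditional expectations telescope to $F(x)$. By (6), the conditional variance is at most $\sum_l1/N_l\le8/K\le32/n$. ∎

**Proof of Theorem 2.** We use the classical symmetrization argument (van der Vaart and Wellner 1996, Section 2.3). Let $\widehat F'$ be a further independent run. For fixed $x$ let $S:=\pm(\widehat F'(x)-F(x))$, with either sign. We claim that

$$\mathbb P(S\le5/K)\ge1/4 .$$

Condition on the anchors and tests of this run, and let $s^2$ be the conditional variance of $S$. If $s<8/K$, Cantelli's inequality gives $\mathbb P(S>5/K)\le64/89<3/4$. If $s\ge8/K$, the Berry–Esseen inequality, with constant 1, and Lemma 1 give $\mathbb P(S\le0)\ge1/2-2/(Ks)\ge1/4$.

If the band fails, then $|\widehat F_0(x)-F(x)|>\widehat\kappa$ at some rational $x$. By the claim, the event

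$$\|\widehat F_0-\widehat F'\|_\infty>\max_{h}\|\widehat F_{2h}-\widehat F_{2h-1}\|_\infty$$

then has probability at least $1/4$, given $\widehat F_0,\dots,\widehat F_{2B}$. Its unconditional probability is at most $1/(B+1)$ by exchangeability. So the band fails with probability at most $4/(B+1)\le\alpha$. ∎

### A.2 Upper bounds

We write $F(H)$ for the mass of a set $H$. For $1\le j\le L$, the *$j$-blocks* are the $2^j$ intervals $(A_{(i-1)s_j},A_{is_j}]$. The mass of a $j$-block has distribution $\mathrm{Beta}(s_j,K-s_j)$, so its fourth moment is at most $24\cdot2^{-4j}$. Call the block *regular* if its mass lies in $[2^{-j-1},2^{-j+1}]$. By Chernoff's bounds, it is irregular with probability at most

$$\mathbb P\big(\mathrm{Bin}(K,2^{-j-1})\ge s_j\big)+\mathbb P\big(\mathrm{Bin}(K,2^{-j+1})\le s_j\big)\le2e^{-s_j/6}. \tag{7}$$

Let $E$ be the event that all $j$-blocks with $j\le L'$ are regular. Then $\mathbb P(E^c)\le n^{-2}$.

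For a new unit with value $X$ and depth-$l$ proxy $X^{(l)}$, put

$$v_l(x):=\mathbb P\big(1_{[X\le x]}\ne1_{[X^{(l)}\le x]}\,\big|\,\mathcal A\big).$$

With $v_{D+1}:=0$, Lemma 1 and (5) give

$$\mathbb E\big((\widehat F(x)-F(x))^2\,\big|\,\mathcal A\big)\le\sum_{l=2}^{D+1}\frac{v_{l-1}(x)+v_l(x)}{N_l}. \tag{8}$$

**Lemma 9** (Search error). *Consider a model in $\mathcal M(\mu)$, the design tuned to $\mu$, and $1\le l\le D$. Then $\mathbb E\int v_l\,dF\lesssim2^{-l}$. If $L'\ge2$, then $\sup_xv_l(x)\lesssim2^{-\min(l,L')}$ on $E$.*

**Proof.** The windows $W_j:=(A_{z_j-s_j},A_{z_j+s_j}]$ decrease in $j$ and contain $X^{(l)}$. Each consists of two adjacent $j$-blocks, and $W_1$ is the whole line. Say that step $j$ *loses* the unit if $X\in W_{j-1}\setminus W_j$. With $z=z_{j-1}$, this happens only in the following cases:

- the search moves up although $X\le A_z$;
- it moves down although $X>A_z$;
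- it stays although $X>A_{z+s_j}$ or $X\le A_{z-s_j}$.

In each case one of the two votes lacks a correct strict majority, although a whole $(j+1)$-block inside $W_{j-1}$ separates $X$ from the pivot. If this block is regular, the advantage is at least $\mu_j>0$. Suppose that all $(j+1)$-blocks in $W_{j-1}$ are regular. Then Hoeffding's inequality bounds the probability of a loss in step $j$, given the unit and the past, by

$$2\exp(-r_{jl}\mu_j^2/2)\le4^{j-l}.$$

Let $H_j(x)$ be the union of the $j$-block containing $x$ and its neighbours. Let $\chi_j(x)$ indicate that $H_{j-1}(x)$ contains an irregular $(j+1)$-block. If $X\in W_j$ and the two indicators defining $v_l(x)$ differ, then $x\in W_j$, and so $W_j\subset H_j(x)$. Distinguishing cases according to the step that loses the unit, we obtain for $1\le h\le l$

$$v_l(x)\le F(H_h(x))+\sum_{j=2}^hF(H_{j-1}(x))\big(4^{j-l}+\chi_j(x)\big). \tag{9}$$

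The choice $h=\min(l,L'-1)$ proves the second assertion.

For the first, take $h=l$. The functions $H_{j-1}$ and $\chi_j$ are constant on each $(j-1)$-block, and that block has mass at most $F(H_{j-1})$. The moment bound gives $\mathbb E\int F(H_j)\,dF\lesssim2^{-j}$. The set $H_{j-1}$ contains at most twelve $(j+1)$-blocks, and $s_{j+1}\ge2^{l-j}$. So the Cauchy–Schwarz inequality and (7) give

$$\mathbb E\int F(H_{j-1})\chi_j\,dF\lesssim2^{-j}e^{-s_{j+1}/12}\lesssim2^{-j}4^{j-l}.$$

Finally, $\sum_{j\le l}2^{-j}4^{j-l}\le2^{1-l}$. ∎

**Lemma 10** (Allocation). *For any tuning numbers,*

$$\sum_{l=2}^{D+1}\frac{2^{-l}}{N_l}\lesssim\rho_*^2,\qquad\text{where }\ \rho_*:=\frac1n+\sum_{j=2}^{L-1}\frac{2^{-j/2}}{\sqrt{n+m\mu_j^2}}.$$

**Proof.** We have $\sqrt{c_i}\le\sqrt{20}\sum_{j=2}^i\sqrt{i-j+1}/\mu_j$. Changing the order of summation gives $S_l\lesssim\sum_{j=2}^l2^{-j/2}/\mu_j$. Consequently,

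$$S_l^2/m\lesssim\rho_*^2\qquad\text{whenever }2\le l\le L-1\text{ and }m\mu_l^2\ge n. \tag{10}$$

If $D\ge2$, then (3) yields $m\ge4Kc_D\ge n/\mu_D^2$. So the terms with $l\le D$ sum to at most $8S_D^2/m\lesssim\rho_*^2$.

It remains to bound $2^{-l}/K$ for $l=D+1$. If $l=L$, this is of order $n^{-2}$. If $l<L$ and $m\mu_l^2<n$, it is at most a constant times the square of the term $j=l$ in $\rho_*$. In the remaining case (10) applies and (3) fails for $l$, so

$$\frac{2^{-l}}K<\frac{4S_l\sqrt{2^{-l}c_l}}m\le\frac{4S_l^2}m\lesssim\rho_*^2.\qquad ∎$$

**Proof of the upper bound in Theorem 3.** The case $n<8$ is trivial. Otherwise (8) and Lemmas 9 and 10 bound the risk by $C\rho_*$. By monotonicity of $\mu$, the $j$-th term of $\rho_*$ is at most a constant times the part of the integral in (2) over $[2^{-j-3},2^{-j-2}]$. Thus $\rho_*\lesssim\rho$. ∎

**Proof of Theorem 5.** If $m<n$, or if $n$ is so small that $n<8$ or $L'\le2$, then $\rho\gtrsim n^{-1/2}$ and the variance bound of Lemma 1 suffices. Otherwise put $\epsilon:=\sqrt{6n/m}$. By Hoeffding's inequality, an empirical advantage differs from the true one by more than $\epsilon$ with probability at most $2n^{-3}$. Let $E'$ be the event that $E$ holds and no such deviation occurs. Its complement has probability at most $2n^{-2}$ and is negligible by Lemma 1.

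On $E'$, if $\widehat\mu_j>0$, every test pair of step $j$ has advantage at least $\widehat\mu_j$. The separating block in the proof of Lemma 9 has the pivot as one endpoint, and its two endpoints form such a test pair. By monotonicity, the advantage for the unit and the pivot is at least $\widehat\mu_j$. Hence (9) holds without the terms $\chi_j$. Since $D<L'$, we get $v_l\lesssim2^{-l}$ for all $l\le D$. By (8) and Lemma 10, the conditional risk is at most $C\rho_*$, with $\rho_*$ evaluated at the numbers $\widehat\mu_j$.

On $E'$ we also have $\mu(2^{-j-2})\le\widehat\mu_j+2\epsilon$ for $j<L'$. As $m\epsilon^2=6n$, this implies

$$n+m\mu(2^{-j-2})^2\lesssim n+m\widehat\mu_j^2.$$

So the terms of $\rho_*$ with $j<L'$ sum to at most $C\rho$. The others sum to at most $C2^{-L'/2}/\sqrt n\lesssim\sqrt{\log n}/n$. ∎

### A.3 Lower bounds

We first reduce the problem to bounds on Fisher information. We then bound the information in an auxiliary experiment, and finally construct a ranker that this experiment can simulate. A design touches at most $n+m$ units, which we may take to be the first $n+m$.

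**A family of densities.** For $x\in[0,1)$ let $\sigma_l(x)=\pm1$ according as the $l$-th binary digit of $x$ is 1 or 0. Let $\mathcal D_l$ be the family of the $2^{l-1}$ dyadic intervals of length $2^{1-l}$. For $I\in\mathcal D_l$ put $h_I:=\sigma_l1_I$. Given a finite set $\Lambda$ of levels and numbers $|\theta_I|\le1/20$, define

$$f_\theta:=\prod_{l\in\Lambda}\prod_{I\in\mathcal D_l}(1+\theta_Ih_I),\qquad\psi_I:=\frac{\partial\log f_\theta}{\partial\theta_I}=\frac{h_I}{1+\theta_Ih_I}.$$

Summing out the digits in $\Lambda$, from the finest to the coarsest, shows that $f_\theta$ is a probability density. Let $F_\theta$ be its distribution function. The same summation shows the following. For $l\in\Lambda$, given all coarser digits and all digits outside $\Lambda$, the digit $\sigma_l$ equals $\pm1$ with probability $(1\pm\theta_I)/2$, where $I\in\mathcal D_l$ is determined by the coarser digits. Under this conditional law, $\psi_I$ has mean 0 and mean absolute value 1.

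Suppose that data are produced from finitely many independent $X_i\sim f_\theta$ by a mechanism not involving $\theta$. Their likelihood relative to $\theta=0$ is $\mathbb E_0(\prod_if_\theta(X_i)\mid\text{data})$. This is a polynomial in $\theta$, bounded above and away from zero. The score for $\theta_I$ is

$$\sum_iM_{iI},\qquad M_{iI}:=\mathbb E_\theta(\psi_I(X_i)\mid\text{data}).$$

Let $J_I(\theta)$ be its variance.

Now assume $2^l\le n$ for all $l\in\Lambda$. Under our prior the $\theta_I$ are independent. For $I\in\mathcal D_l$ the prior density is $b_l^{-1}\cos^2(\pi\theta/(2b_l))$ on $[-b_l,b_l]$, where $b_l:=\sqrt{2^l/n}/20$. As $\sum_lb_l<0.18$, we have $4/5\le f_\theta\le6/5$. Let $\bar J_I$ be the prior mean of $J_I(\theta)$.

**Lemma 11** (Risk and information). *For $l\in\Lambda$ let $\bar J_l$ be the sum of $\bar J_I$ over a fixed collection of at least half of the intervals in $\mathcal D_l$. Then every estimator has Bayes risk*

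$$\mathbb E\int(\widehat F-F_\theta)^2dF_\theta\gtrsim\sum_{l\in\Lambda}\frac{2^{-l}}{n+\bar J_l}.$$

**Proof.** For $I\in\mathcal D_l$ with left half $I'$ let $\phi_I:=2^{l/2}h_{I'}$. These functions are orthonormal in $L^2[0,1)$. The derivative $\partial F_\theta(x)/\partial\theta_I=\int_0^x\psi_If_\theta$ has slope at most $-1/2$ on $I'$. Hence $g(\theta):=\langle F_\theta,\phi_I\rangle$ satisfies $\partial g/\partial\theta_I\le-2^{-3l/2}/8$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes mean squared error for a function of a scalar parameter from below. The bound is the squared mean derivative, divided by the sum of the mean Fisher information and the information of the prior. The latter is here $\pi^2/b_l^2\asymp n2^{-l}$. Apply the inequality to $\theta_I$, and average over the other coordinates using Jensen's inequality. This gives

$$\mathbb E\langle\widehat F-F_\theta,\phi_I\rangle^2\gtrsim\frac{2^{-3l}}{\bar J_I+n2^{-l}}.$$

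By convexity, the sum over the chosen intervals of level $l$ is at least a constant times $2^{-l}/(n+\bar J_l)$. Bessel's inequality and $f_\theta\ge4/5$ finish the proof. ∎

**An auxiliary experiment.** Fix $a_l>0$ for $l\in\Lambda$, with $a_{l'}\le a_l/2$ whenever $l<l'$, and put

$$\xi(x):=\sum_{l\in\Lambda}a_l\sigma_l(x).$$

There are $n+m$ units. All their digits outside $\Lambda$ are disclosed at the outset; the digits in $\Lambda$ are called *hidden*. The statistician may sequentially make at most $n$ measurements and take at most $m$ *readings*. A reading of unit $i$ is $\xi(X_i)$ plus a new independent standard Gaussian error.

**Lemma 12** (Scales compete for the budget). *For every strategy in the auxiliary experiment and every $\theta$ with $\max_I|\theta_I|\le1/20$, the units are conditionally independent given the data, $J_I(\theta)=\sum_i\mathbb E_\theta M_{iI}^2$, and*

$$\sum_{l\in\Lambda}\frac1{a_l^2}\Big(\sum_{I\in\mathcal D_l}J_I(\theta)-2n\Big)_+\ \lesssim\ m. \tag{11}$$

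**Proof.** Include the statistician's randomization in the data. Each action is then a function of the past, and each outcome contributes a likelihood factor involving a single unit. So the conditional law of the hidden digits, given the data, is a product over units. For $i\ne i'$ it follows that

$$\mathbb E_\theta M_{iI}M_{i'I}=\mathbb E_\theta\,\psi_I(X_i)\psi_I(X_{i'})=0,$$

which proves the formula for $J_I$.

A measured unit has $\sum_{I\in\mathcal D_l}M_{iI}^2\le2$. Together, the measured units contribute at most $2n$ per level.

Now fix the data and an unmeasured unit $i$ with readings $Z_1,\dots,Z_T$. Let $\nu$ be the law of its hidden digits $\sigma$ given its disclosed digits. Their law given all data is

$$P(\sigma)\propto e^{\ell(\xi(\sigma))}\nu(\sigma),\qquad\ell(y):=-\frac12\sum_{s=1}^T(Z_s-y)^2.$$

Let $\Gamma_l=\Gamma_l(\sigma)$ be the set of hidden digit vectors that agree with $\sigma$ at all levels below $l$. Together with the disclosed digits it determines an interval $I\in\mathcal D_l$. Let $\bar\psi_l$ be the mean of $\psi_I$ under $P(\cdot\mid\Gamma_l)$. Then $M_{iI}=P(\Gamma_l)\bar\psi_l$, while $M_{iI}=0$ for intervals incompatible with the disclosed digits. Therefore

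$$\sum_{l\in\Lambda}\frac1{a_l^2}\sum_{I\in\mathcal D_l}M_{iI}^2=\sum_\sigma P(\sigma)\sum_{l\in\Lambda}\frac{P(\Gamma_l)\,\bar\psi_l^{\,2}}{a_l^2}. \tag{12}$$

Fix $\sigma$ and put $G:=|\ell'(\xi(\sigma))|+\sqrt T$. We show that the inner sum on the right is at most $CG^2$.

The levels with $a_lG>1/100$ contribute at most $CG^2$, because $|\bar\psi_l|\le2$ and $a_l^{-2}$ grows geometrically.

The remaining levels form a final segment of $\Lambda$. For such a level and $\sigma'\in\Gamma_l$ we have $|\xi(\sigma')-\xi(\sigma)|\le4a_l$. Since $\ell''=-T$,

$$|\ell(\xi(\sigma'))-\ell(\xi(\sigma))|\le4a_lG+8a_l^2G^2\le5a_lG.$$

Thus the density of $P(\cdot\mid\Gamma_l)$ with respect to $\nu(\cdot\mid\Gamma_l)$ lies between $e^{-10a_lG}$ and $e^{10a_lG}$. Under $\nu(\cdot\mid\Gamma_l)$ the function $\psi_I$ has mean 0 and mean absolute value 1, so

$$|\bar\psi_l|\le e^{10a_lG}-1\le11a_lG.$$

Moreover, if $l^+$ is the next level in $\Lambda$, then

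$$\frac{P(\Gamma_{l^+})}{P(\Gamma_l)}\le e^{1/10}\cdot\frac{21}{40}\le\frac23.$$

The probabilities $P(\Gamma_l)$ therefore decay geometrically along the final segment, which contributes at most $3\cdot121\,G^2$.

Hence (12) is at most a constant times $\mathbb E_\theta\big(\ell'(\xi(X_i))^2+T\mid\text{data}\big)$. For any unit, measured or not, $\ell'(\xi(X_i))$ is the sum of the errors in its readings. The unit to be read is chosen before the error is drawn. By orthogonality of martingale increments, this sum has second moment $\mathbb E_\theta T$. The numbers of readings add up to at most $m$, so taking expectations and summing over units proves (11). ∎

**Corollary 13.** *Suppose $2^l\le n$ for all $l\in\Lambda$. In the auxiliary experiment, every strategy and estimator satisfy*

$$\Big(\mathbb E\int(\widehat F-F_\theta)^2dF_\theta\Big)^{1/2}\gtrsim\sum_{l\in\Lambda}\frac{2^{-l/2}}{\sqrt{n+ma_l^2}}$$

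*under the prior above.*

**Proof.** Use all intervals in Lemma 11. By convexity, (11) remains true with the prior means $\bar J_l$. Let $\Lambda_1:=\{l\in\Lambda:ma_l^2\ge n\}$. Since $\sum_{\Lambda_1}n/a_l^2\le4m/3$, we have $\sum_{\Lambda_1}(n+\bar J_l)/a_l^2\lesssim m$. The Cauchy–Schwarz inequality gives

$$\Big(\sum_{l\in\Lambda_1}\frac{2^{-l/2}}{a_l}\Big)^2\lesssim m\sum_{l\in\Lambda_1}\frac{2^{-l}}{n+\bar J_l},$$

which accounts for the terms in $\Lambda_1$. If $l$ is the smallest level in $\Lambda\setminus\Lambda_1$, then $\bar J_l\lesssim n$ by (11). Lemma 11 then gives the lower bound $c\,2^{-l/2}/\sqrt n$, which dominates the remaining terms up to a constant. ∎

**A least favourable ranker.** Put $\bar\mu_l:=\mu(\min\{1,2^{2-l}\})$. If the density is at most 2, two values whose first differing digit is $l$ have distance at most $\min\{1,2^{2-l}\}$ on the probability scale. Advantage $\bar\mu_l$ on such pairs therefore suffices for (1).

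Two readings whose means differ by $y$ are ordered with advantage $\Psi(y):=2\Phi(y/\sqrt2)-1$, where $\Phi$ is the standard Gaussian distribution function. We use

$$|\Psi(y)|\le|y|,\qquad\Psi(y)\ge\min\{y,1\}/2\quad(y\ge0). \tag{13}$$

**Lemma 14.** *Let $\Lambda=\{l_1<\dots<l_d\}$ and $\eta_j:=\bar\mu_{l_j}>0$. Suppose that $\eta_1\le1/16$ and $\eta_{j+1}\le\eta_j/40$, and put $a_{l_j}:=16\eta_j$. There is a ranker that satisfies (1) for every density on $[0,1)$ bounded by 2, and that can be simulated in the auxiliary experiment with one reading per listed unit.*

**Proof.** Put $l_{d+1}:=\infty$. The ranker first sorts the list by the digits before $l_1$. It breaks ties by one criterion, chosen at random for the whole list.

- With probability $2\eta_j$ it uses criterion $j$, the lexicographic order of the digits strictly between $l_j$ and $l_{j+1}$.
- With the remaining probability, which exceeds $1/2$, it uses one new reading of each unit.

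Any ties left are broken uniformly at random. Only disclosed digits and readings are needed. The law of the relative order of two units does not depend on the rest of the list.

Let $x>x'$ first differ in digit $l$. If $l<l_1$, the advantage is 1. Otherwise $l_j\le l<l_{j+1}$ for some $j$. Then the criteria before $j$ produce ties and have advantage 0. Note that $\sum_{i>j}\eta_i\le\eta_j/39$.

If $l=l_j$, then $\xi(x)-\xi(x')\ge32\eta_j(1-1/39)\ge16\eta_j$. By (13) the readings have advantage at least $8\eta_j$. Criteria $j,\dots,d$ have total probability at most $3\eta_j$. The overall advantage is thus at least $4\eta_j-3\eta_j=\eta_j$.

If $l>l_j$, criterion $j$ is correct. The later criteria have total probability at most $2\eta_j/39$, and $|\xi(x)-\xi(x')|\le32\eta_j/39$. By (13) the overall advantage is at least $2\eta_j-34\eta_j/39\ge\eta_j$.

In both cases $\eta_j\ge\bar\mu_l$. ∎

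**Proof of the lower bound in Theorem 3.** We start with two elementary bounds. Both apply to the perfect ranker, which satisfies (1) for every $\mu$.

First, fix any ranker depending on the values only, and disclose all $n+m$ values. Lemma 11, with $\Lambda=\{1\}$ and with $2(n+m)$ in place of $n$, gives

$$\mathcal R\gtrsim(n+m)^{-1/2}. \tag{14}$$

Second, divide $[0,1)$ into $2n$ equal intervals. On the halves of the $j$-th interval let the density be $1+\zeta_j/2$ and $1-\zeta_j/2$, with independent uniform signs $\zeta_j$. Write $X_i=F^{-1}(U_i)$ with uniform variables $U_i$ independent of the signs, and disclose all $U_i$. They determine all perfect rankings. Since $F$ maps each interval onto itself, a measurement reveals at most one sign. Even if that sign is disclosed, at least $n$ signs remain uniform given the data. The two possible restrictions of $F$ to an interval have squared $L^2$ distance $1/(96n^3)$, and the density is at least $1/2$. Hence

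$$\mathcal R\gtrsim1/n. \tag{15}$$

Replacing $\mu$ by $\max\{\mu,\sqrt{n/(n+m)}\}$ shrinks the class and changes $\rho$ by at most a factor $\sqrt2$. So assume $\mu>0$. Splitting the integral (2) at the points $2^{-j}$ gives

$$\rho\lesssim\frac1n+\sum_{l\ge1}t_l,\qquad t_l:=\frac{2^{-l/2}}{\sqrt{n+m\bar\mu_l^2}}.$$

The terms with $\bar\mu_l>1/16$ sum to at most $C(n+m)^{-1/2}$, and those with $2^l>n$ sum to at most $C/n$. These are covered by (14) and (15).

Suppose that further levels remain. Let $l_1$ be the first of them. Recursively, let $l_{j+1}$ be the first remaining level with $\bar\mu_l\le\bar\mu_{l_j}/40$, as long as one exists. Every remaining level $l$ with $l_j\le l<l_{j+1}$ has $\bar\mu_l>\bar\mu_{l_j}/40$, where again $l_{d+1}=\infty$. So the remaining terms sum to at most $C\sum_jt_{l_j}$.

Take the ranker of Lemma 14 for these levels. With any $F_\theta$ in the support of the prior it forms a model in $\mathcal M(\mu)$. Every design with budget $(n,m)$ can be simulated in the auxiliary experiment. Corollary 13 now gives $\mathcal R\gtrsim\sum_jt_{l_j}$, which completes the proof. ∎

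**Proof of Corollary 4.** The integral in (2) lies between $2(n+m)^{-1/2}$ and $(n+m)^{-1/2}\int_0^1dt/(\sqrt t\,\mu(t))$. This proves sufficiency in (a). For necessity take $m=n^2$. By monotone convergence, $n\rho\to1+\int_0^1dt/(\sqrt t\,\mu(t))$.

In (b), the case $\gamma<1/2$ follows from (a). Otherwise put $t_0:=k^{-1/(2\gamma)}$. The integral in (2) is of order

$$n^{-1/2}\Big(\sqrt{t_0}+k^{-1/2}\int_{t_0}^1t^{-1/2-\gamma}dt\Big),$$

which is of order $(n\operatorname{eff}(k))^{-1/2}$. ∎

**Proof of Theorem 6.** The profile in Example 2 follows from (13). For this profile and $m>0$,

$$\rho\lesssim\frac1n+\frac1{\sqrt{n+m}}+\min\big\{n^{-1/2},\,\tau^{1/2}(nm)^{-1/4}\big\}.$$

The first term is at most the third because $m\le\tau^2n^3$. This gives the upper bound on $\mathcal R$. The case $m=0$ is immediate.

For the lower bound, (14) applies to the Gaussian ranker. Next take $\Lambda=\{l\}$ and $a_l:=2^{-l-1}/\tau$. A value equals a disclosed number plus $\tau a_l\sigma_l$, so one reading simulates $X_i+\tau\varepsilon_i$. Put $u:=\sqrt{m/n}/\tau\le n$. Choose $l=1$ if $u\le2$, and otherwise choose $l$ with $u/2<2^l\le u$. Then $ma_l^2\le n$, and Corollary 13 yields

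$$\mathcal R^2\gtrsim\frac{2^{-l}}n\asymp\frac1{n+\sqrt{nm}/\tau}.\qquad ∎$$

**Proof of Theorem 7.** Choose $l$ with $8\le2^l\le n$ and $2^l\asymp\sqrt{m/n}$. Apply Lemma 11 with $\Lambda=\{l\}$, using the intervals contained in $[1/4,3/4)$.

The ordering of a new set is independent of its order statistics, and its law does not involve $\theta$. Suppose that rank $r$ is measured in a set of size $k$. Given the past, $U:=F_\theta(X)$ has distribution $\mathrm{Beta}(r,k+1-r)$, and the score for $\theta_I$ is

$$\psi_I(X)+\frac{r-1-(k-1)U}{U(1-U)}\int_0^X\psi_If_\theta .$$

It vanishes for $X\notin I$. For $X\in I$, the integral is at most $C2^{-l}$ in modulus and $1/5\le U\le4/5$. Furthermore, $\mathbb E(r-1-(k-1)U)^2\le1+k/4$. The conditional variances of these scores thus sum over $I$ to at most $C(1+k4^{-l})$.

Scores from successive sets are martingale differences. Hence $\bar J_l\lesssim n+m4^{-l}\lesssim n$, and Lemma 11 gives the lower bound $c\,2^{-l}/n\asymp(nm)^{-1/2}$. ∎

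### A.4 The supremum norm

Constants in this subsection may depend on $\lambda$, $\gamma$ and $\tau$. We use the following maximal inequality. Let $(V_i,V_i')$, $1\le i\le N$, be independent, identically distributed real pairs, and let $g_i(x):=1_{[V_i\le x]}-1_{[V_i'\le x]}$. If $\sup_x\mathbb Eg_i(x)^2\le v\le1$, then

$$\Big(\mathbb E\Big\|\frac1N\sum_i(g_i-\mathbb Eg_i)\Big\|_\infty^2\Big)^{1/2}\lesssim\sqrt{\frac{v\log(e/v)}N}+\frac{\log(e/v)}N. \tag{16}$$

This is the bound for uniformly bounded classes of VC type in Giné and Guillou (2001, Proposition 2.1), combined with Hoffmann-Jørgensen's moment inequality (van der Vaart and Wellner 1996, Appendix A.1).

**Proof of Theorem 8.** *Upper bound.* Apply (16) to each group in (5), conditionally on $\mathcal A$. On $E$ use Lemma 9. Off $E$ use $\|\widehat F-F\|_\infty\le L$, which also disposes of the finitely many $n$ with $L'<2$.

For $l\le L'$ we have $l/N_l\le l/K\lesssim2^{-l}$, so the first term in (16) dominates. By (6), the groups with $l>L'$ contribute at most $C\log n/n$ in total. Hence

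$$\big(\mathbb E\|\widehat F-F\|_\infty^2\big)^{1/2}\lesssim\frac{\log n}n+\sum_{l=2}^{D+1}\sqrt{\frac{l\,2^{-l}}{N_l}}. \tag{17}$$

Let $\gamma<1/2$. Then $\sqrt{2^{-l}c_l}\lesssim l\,2^{-(1/2-\gamma)l}$ and $S_l\lesssim1$, so

$$\frac{2^{-l}}{N_l}\lesssim\frac{l\,2^{-(1/2-\gamma)l}}m.$$

This follows from (4) for $l\le D$, and from the failure of (3) for $l=D+1<L$. A term with $l=L$ is at most $C\log n/n$. The right side of (17) is therefore at most $C(m^{-1/2}+\log n/n)$.

Let $\gamma>1/2$ and $u:=k^{1/(2\gamma)}$. Then $c_l\asymp4^{\gamma l}\asymp S_l\sqrt{2^lc_l}$. Thus $2^D\asymp\min\{u,n\}$ and $N_l\gtrsim K2^{(1/2+\gamma)(D-l)}$. The sum in (17) is at most $C\sqrt{D2^{-D}/n}$, so the right side is at most $C\big(\sqrt{\log(2k)/(nu)}+\log n/n\big)$.

These bounds hold for all $m\ge n\ge8$. In the stated ranges the term $\log n/n$ is absorbed. Applying them to the reduced budgets proves the assertion on the band, since $\mathbb E\widehat\kappa\le5/K+2B\,\mathbb E\|\widehat F_0-F\|_\infty$.

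*Lower bound.* As $\mathcal R_\infty\ge\mathcal R$, inequality (14) suffices if $\gamma<1/2$ or if $u$ is bounded. Otherwise choose $l$ with $u/2<2^l\le u$, which we may assume to be large, and let $\Lambda=\{l\}$. Use the ranker of Lemma 14. For $\mathcal G(\tau)$ use the simulation in the proof of Theorem 6 instead. In both cases it suffices to treat the auxiliary experiment, and $ma_l^2\lesssim n$.

Let the $\theta_I$ be independent and uniform on $\{\pm b\}$, where $b^2:=\epsilon\,l2^l/n$ for a small constant $\epsilon$. Since $u\le n/\log n$, we can arrange $b\le1/20$. The interval containing each unit is disclosed, so the likelihood factorizes over $I$. The signs are thus independent given the data.

Reversing the sign of $\theta_I$ multiplies $f_\theta$ by $1-2\theta_I\psi_I$. By the conditional independence in Lemma 12, the posterior log-odds in favour of the true sign are

$$\omega_I=-\sum_i\log(1-2\theta_IM_{iI}).$$

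We have $\mathbb E_\theta M_{iI}=0$ and $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. Hence $\mathbb E_\theta\omega_I\le4b^2J_I(\theta)$. Also $\mathbb E_\theta e^{-\omega_I}=1$, so $\mathbb E_\theta|\omega_I|\le4b^2J_I(\theta)+2$.

By (11), $\sum_IJ_I(\theta)\lesssim n$. For small $\epsilon$ and large $l$, the average of $|\omega_I|$ over $\mathcal D_l$ therefore has expectation at most $C\epsilon l+2\le l/8$. By Markov's inequality, with probability at least $1/2$, at least $2^{l-2}$ intervals have $|\omega_I|\le l/2$. This event depends on the data only. On it, any guess of all the signs is correct with posterior probability at most

$$(1-e^{-l/2}/2)^{2^{l-2}}\le1/2.$$

Distinct sign vectors give distribution functions at uniform distance $2b2^{-l}$. So every estimator has uniform error at least $b2^{-l}$ with probability at least $1/4$. Finally, $b2^{-l}\asymp\sqrt{\log(2k)/(nu)}$. ∎
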